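\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lt}{\widetilde{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Global Fr\'echet Regression under Componentwise Outliers:
Optimal Bias via Factorized Weight Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust versions of global Fr\'echet regression downweight whole objects, which fails when most objects contain a few faulty components. Fitting the components separately gives an error that grows with their number. We determine the price of componentwise outliers for matrix, network and distribution responses with finite variance. Our estimator gives each component of each object a weight and regularizes the weight matrix by a factorization norm. Its bias is of order $\{\epsilon(\lambda_1+\cdots+\lambda_k)\}^{1/2}$, where $\epsilon$ is the contamination level, the $\lambda_l$ are the largest eigenvalues of the noise covariance, and $k$ is an effective rank of the unknown outlier pattern. The error can thus be dimension-free even when every object is contaminated. A duality theorem gives optimality for every distribution of outlier positions: below the breakdown level $1/2$, any bound of this form that some estimator attains is attained by ours up to a constant. For $\epsilon<1/3$, an alternating algorithm converges linearly to this accuracy and runs in polynomial time. We also show that choosing the positions after seeing the data raises the minimax bias from order $\gamma$ to order $\gamma+\gamma^2$, where $\gamma=\sqrt{\epsilon k}$. The same method attains both rates.
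\end{abstract}

\noindent{\bf Key words}: cellwise contamination; factorization norm; minimax bias; network regression; random objects

\section{Introduction}

Global Fr\'echet regression (Petersen and M\"uller, 2019) extends least squares to responses such as covariance matrices, networks and distributions, and it shares the sensitivity of least squares to outliers. Li, Sugasawa and Katayama (2025) addressed this by attaching a weight to each object, regularizing the weights towards one, and updating the weights and the fit in turn. Other robust procedures for random objects are given by Im and Kurisu (2026) and Kurnaz (2026).

Li et al.\ end with an open problem. Their weights judge an object as a whole, so one faulty entry can remove an entire matrix. More than efficiency is at stake. If ten groups of entries each fail independently in 10\% of the objects, then 65\% of the objects are outliers, beyond the breakdown level for casewise contamination. This is the propagation of cellwise outliers described by Alqallaf et al.\ (2009). The obvious remedy, a separate robust fit for each of the $q$ components, has bias proportional to $\sqrt q$.

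Two extreme cases are well understood. When a fraction $\epsilon$ of whole vectors is contaminated, efficient estimators with dimension-free bias exist (Diakonikolas et al., 2016; Lai, Rao and Vempala, 2016). For noise covariance $\Sigma$ the optimal bias is of order $(\epsilon\|\Sigma\|)^{1/2}$; see Oliveira, Rico and Thompson (2026) for recent sharp results. When each component may be contaminated separately, the order is $(\epsilon\tr\Sigma)^{1/2}$ in the worst case. Faults in random objects usually lie between these extremes: a node spoils a row and a column, or a recording error spoils a range of quantiles. Liu et al.\ (2021) improved on the worst case by using low-rank structure in the \emph{clean data}. Hu and Reingold (2021) obtained dimension-free bounds with missing cells, whose positions are seen, and casewise outliers. Practical cellwise methods are developed by Centofanti, Hubert and Rousseeuw (2026) and reviewed by Hubert, Raymaekers and Rousseeuw (2026), and Hirari et al.\ (2026) examine structured outliers by simulation. We know of no earlier result that says how the attainable error depends on a general \emph{pattern of outliers}, or that exploits such a pattern efficiently without being told what it is.

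In this work, we give one estimator that does both. Its error is governed by a factorization norm $\gamma$ of a matrix that covers the outlying cells (Theorem~\ref{thm:upper}). In the example above the bias is of order $\|\Sigma\|^{1/2}$ for every $q$, although the ten groups are unknown. For every distribution of outlier positions, the estimator matches the best bias bound expressed by a partial sum of eigenvalues of $\Sigma$, even against estimators designed for that distribution (Theorem~\ref{thm:universal}). When positions may depend on the clean data, an extra term $\gamma^2$ appears and cannot be avoided (Theorem~\ref{thm:minimax}). No such gap exists for casewise mean estimation with finite variance, although Canonne et al.\ (2023) found one for testing.

The alternating scheme follows Li et al.\ (2025). Choosing casewise weights by a spectral convex program at the current fit is an idea of Cheng, Diakonikolas and Ge (2019) and Dalalyan and Minasyan (2022). The level $1/3$ also arises in the casewise analyses of Zhu, Jiao and Steinhardt (2022) and Oliveira et al.\ (2026). Our norm is the averaged form of the classical $\gamma_2$ norm of Schur multipliers, used in differential privacy by Edmonds, Nikolov and Ullman (2020).

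Section~2 presents the method, the algorithm and the error bound. Section~3 establishes optimality, Section~4 treats matrix and distribution responses, and Section~5 discusses what remains open. Proofs are in the Appendix.

\section{Componentwise Robust Global Fr\'echet Regression}

\subsection{Global Fr\'echet regression with componentwise outliers}

Let $\U\subset\R^q$ be closed and convex, with the Euclidean distance $d$ and metric projection $\Pi$. This covers both models of Li et al.\ (2025), with quantile functions recorded on a grid. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $K$ denotes a universal constant that may change between occurrences.

The covariates $X_1,\ldots,X_n\in\R^{p-1}$ are fixed, with sample mean $\mu_X$ and nonsingular sample covariance $\Sigma_X$ (divisor $n$). Put $z(x)=(1,\Sigma_X^{-1/2}(x-\mu_X))\in\R^p$ and $z_i=z(X_i)$. Then $n^{-1}\sum_iz_iz_i^\top=I$, and the Fr\'echet weight is $g(X_i,x)=z_i^\top z(x)$. The case $p=1$ is estimation of a mean. For clean responses $Y_i^0\in\U$, the target is
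\[
m(x)=\argmin_{u\in\U}\sum_{i=1}^ng(X_i,x)\,\E d^2(Y_i^0,u)=\Pi\{\Theta_*^\top z(x)\},
\qquad \Theta_*=\frac1n\sum_{i=1}^nz_i\,\E Y_i^{0\top}.
\]
We measure an estimator by $\err(\hat m)=\{n^{-1}\sum_id^2(\hat m(X_i),m(X_i))\}^{1/2}$. Since $\Pi$ is nonexpansive, an estimator of the form $\hat m(x)=\Pi\{\hat\Theta^\top z(x)\}$ satisfies
\[
\err(\hat m)\le\|\hat\Theta-\Theta_*\|_F,\qquad
d(\hat m(x),m(x))\le|z(x)|\,\|\hat\Theta-\Theta_*\|_F .
\]

We observe an $n\times q$ matrix $Y$ with $Y_{ij}=Y^0_{ij}$ for $j\notin S_i$. The set $S_i\subset\{1,\ldots,q\}$ is the \emph{pattern} of object $i$, and $\{(i,j):j\in S_i\}$ is the \emph{mask}. The mask is not observed. The values on it are arbitrary and may depend on all the clean data.

\subsection{Robust Fr\'echet regression with a regularized weight matrix}

Let $Z$ have rows $z_i^\top$. The map $T=Z^\top/n$ gives least squares coefficients, and the orthogonal projection $Q=I-ZT$ gives residuals. Let $\circ$ be the entrywise product, $J$ the $n\times q$ matrix of ones, and $\|M\|_n=\|M\|_F/\sqrt n$. For $c\in\R^n$, put $[c]=n^{-1}\sum_ic_iz_iz_i^\top$ and $c^2=c\circ c$.

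We use a weight matrix $W=J-C$ and regularize $C$ by
\[
\Gamma(C)=\min\Big\{\Big(\frac1n\sum_{i=1}^n|h_i|^2\Big)^{1/2}:\ C_{ij}=\langle h_i,v_j\rangle,\ |v_j|\le1\Big\},
\]
where the vectors may have any dimension. One can read $h_i$ as the hidden faults of object $i$, and $v_j$ as the exposure of component $j$ to them. Passing to Gram matrices, $\Gamma(C)\le\gamma$ holds exactly when some matrix
$\left(\begin{smallmatrix}G_1&C\\C^\top&G_2\end{smallmatrix}\right)\succeq0$
has $\tr G_1\le n\gamma^2$ and $\max_j(G_2)_{jj}\le1$. In particular, $\Gamma$ is a norm.

For tuning parameters $\epsilon\in(0,1/2)$ and $\gamma>0$, put $\eta^2=\epsilon(1-\epsilon)$. Let $\C(\epsilon,\gamma)$ be the set of matrices $C$, with columns $c_j$, such that
\begin{equation}\label{eq:class}
\|[c_j]\|\le\epsilon,\qquad [c_j^2]-[c_j]^2\preceq\eta^2I\quad(j=1,\ldots,q),\qquad\Gamma(C)\le\gamma,
\end{equation}
and let $\W=\{J-C:C\in\C(\epsilon,\gamma)\}$. This set is compact and convex, because
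\begin{equation}\label{eq:var}
\delta^\top([c^2]-[c]^2)\delta=\|Q(c\circ Z\delta)\|_n^2,\qquad\delta\in\R^p.
\end{equation}
A column of zeros and ones meets the first two constraints when $[c_j]\preceq\epsilon I$. For $p=1$ this says that it flags at most $\epsilon n$ cells. We do not restrict the weights to $[0,1]$. A matrix in $\C(\epsilon,\gamma)$ that equals one on the mask is called an \emph{$(\epsilon,\gamma)$-cover}.

For an $n\times q$ matrix $A$ with rows $A_i^\top$, define the spectral norm
\[
\|A\|_Z^2=\max_{\|V\|_F=1}\frac1n\sum_{i=1}^n(z_i^\top VA_i)^2
=\Big\|\frac1n\sum_{i=1}^n(z_i\otimes A_i)(z_i\otimes A_i)^\top\Big\|.
\]
Our loss is $L(\Theta,W)=N\{W\circ(Y-Z\Theta)\}$, where $N$ is the seminorm
\[
N(M)=\min_A\big\{\gamma\|QA\|_Z+\eta\|Q(M-A)\|_n\big\}.
\]
Thus diffuse residual variation is charged only through its largest direction, while a few strong directions may instead be charged through their total size.

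Given $W\in\W$, let $\Phi(W)$ be the weighted least squares fit. Its $j$th column is $[w_j]^{-1}T(w_j\circ y_j)$, where $w_j$ and $y_j$ are the columns of $W$ and $Y$. It exists because $[w_j]\succeq(1-\epsilon)I$. With the profiled loss $\Lt(W)=L(\Phi(W),W)$, the estimator is
\begin{equation}\label{eq:est}
\hat W\in\argmin_{W\in\W}\Lt(W),\qquad\hat\Theta=\Phi(\hat W),\qquad\hat m(x)=\Pi\{\hat\Theta^\top z(x)\}.
\end{equation}
It uses neither the noise covariance nor a description of the possible patterns.

\subsection{On the penalty for the weight matrix}\label{sec:penalty}

One might instead put an elastic net penalty on each $1-W_{ij}$ and use squared error. For $\U=\R^q$ the problem then splits into columns, which is costly. Compare a clean response equal to zero, whose components are all shifted together by $\sigma/\sqrt\omega$ with probability $\omega$, with an uncontaminated response whose components are independent and have the same two-point law. Both clean covariances are at most $\sigma^2I$. Each observed column has the same law in the two models, and its two targets differ by $\sigma\sqrt\omega$. Every columnwise method therefore has $\E\err^2\ge\sigma^2\omega q/4$ in one of them.

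The norm $\Gamma$ comes from applying such a comparison to all estimators. Let $S$ be a random pattern with law $\pi$. A \emph{displacement} is a function $\Delta(S)\in\R^q$ with $\Delta_j(S)=0$ for $j\notin S$. For an integer $k\ge1$, let $\Lambda_k(\Sigma)$ be the sum of the $k$ largest eigenvalues of $\Sigma$, with $\Lambda_k(\Sigma)=\tr\Sigma$ for $k\ge q$. Define $b_k(\pi)$ as the infimum of those $b>0$ for which
\begin{equation}\label{eq:bk}
|\E\Delta|^2\le b^2\Lambda_k(\Cov\Delta)\qquad\text{for every displacement }\Delta,
\end{equation}
with $\inf\emptyset=\infty$. It measures how far outliers can move the mean while passing for noise.

\begin{prp}\label{prp:dual}
For $0<b<\infty$, inequality \eqref{eq:bk} holds if and only if there are a vector-valued function $h(S)$ and vectors $v_j$ with $|v_j|\le1$ such that
\[
\E h=0,\qquad\Cov h\preceq b^2I,\qquad\E|h|^2\le kb^2,
\]
and, almost surely, $\langle h(S),v_j\rangle=1$ for all $j\in S$.
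\end{prp}

So either a damaging displacement exists, or the outliers can be removed by weights of small factorization norm. This is in the spirit of the duality between moduli of continuity and linear estimators in Donoho (1994). Here the weights depend on the unseen patterns, and it remains to find equally good ones from the data.

\subsection{Optimization algorithm and its convergence property}

Problem \eqref{eq:est} is not convex, but $L(\Theta,\cdot)$ is convex for fixed $\Theta$. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{Componentwise robust global Fr\'echet regression}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\epsilon<1/3$, $\gamma$ and a tolerance $\tau>0$. Set $\Theta^{(0)}=TY$ and $s=0$.
\REPEAT
\STATE Find $W^{(s+1)}\in\W$ that minimizes $L(\Theta^{(s)},\cdot)$ to within $\tau$.
\STATE Set $\Theta^{(s+1)}=\Phi(W^{(s+1)})$ and $s\leftarrow s+1$.
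\UNTIL{$5\{2\epsilon/(1-\epsilon)\}^s\|Y\|_n\le\tau$}
\STATE Return $\check\Theta=\Theta^{(s)}$ and $\check m(x)=\Pi\{\check\Theta^\top z(x)\}$.
\end{algorithmic}
\end{algorithm}

Step 3 is a semidefinite program of size polynomial in $n$, $p$ and $q$, and $\W$ is bounded and contains a ball around $J$. For fixed $\epsilon<1/3$, the running time is therefore polynomial in the input size and $\log(1/\tau)$. The following result makes no assumption on $Y$.

\begin{thm}\label{thm:conv}
Let $W^\circ$ be any element of $\W$, and let $\Theta^\circ=\Phi(W^\circ)$. For $\epsilon<1/2$,
\[
\|\hat\Theta-\Theta^\circ\|_F\le\frac{2\Lt(W^\circ)}{(1-\epsilon)(1-2\epsilon)}.
\]
For $\epsilon<1/3$, the iterates satisfy, from any starting value,
\[
\|\Theta^{(s)}-\Theta^\circ\|_F\le\Big(\frac{2\epsilon}{1-\epsilon}\Big)^s\|\Theta^{(0)}-\Theta^\circ\|_F+\frac{2\Lt(W^\circ)+\tau}{(1-\epsilon)(1-3\epsilon)}.
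\]
In particular, $\|\check\Theta-\Theta^\circ\|_F\le3\{\Lt(W^\circ)+\tau\}/(1-3\epsilon)$.
\end{thm}

If $J-W^\circ$ is a cover, then neither $\Theta^\circ$ nor $\Lt(W^\circ)$ involves the outlying values. The iterates thus converge linearly to a neighborhood of an oracle fit, whose radius is set by the clean noise.

\subsection{Error bound and selection of the tuning parameters}

We use the following conditions.
\begin{itemize}
\item[(C1)] For some $\kappa\ge1$, we have $n^{-1}\sum_i(z_i^\top v)^4\le\kappa^2|v|^4$ for all $v\in\R^p$.
\item[(C2)] The errors $e_i=Y_i^0-\Theta_*^\top z_i$ are independent, and $\E e_ie_i^\top\preceq\Sigma$ for all $i$.
\item[(C3)] The mask has an $(\epsilon_0,\gamma_0)$-cover.
\end{itemize}
Condition (C1) limits the leverage of small sets of observations, and holds with $\kappa=1$ when $p=1$. Condition (C2) does not require $\E e_i=0$, so the linear model may be misspecified. We call the mask \emph{oblivious} if it is independent of the clean responses, and \emph{adaptive} if it may depend on them. The outlying values are unrestricted in both cases.

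\begin{thm}\label{thm:upper}
Assume (C1)--(C3), and fix $\sigma>0$ and $t\ge1$. Let $\rho^2$ be the sum of the eigenvalues of $\Sigma$ that exceed $\sigma^2$, and let $\alpha_0=80(p\tr\Sigma/\sigma^2+t)/n$. For an oblivious mask, put $H=1$ and $\alpha=\alpha_0$. For an adaptive mask, fix any $H\ge1$ and put $\alpha=\alpha_0+\gamma_0^2/H^2$. With probability at least $1-e^{-t}$, simultaneously for all tuning parameters with
\begin{equation}\label{eq:tuning}
\epsilon_0+2(\kappa^2\alpha)^{1/4}\le\epsilon<1/2,\qquad\gamma\ge\gamma_0+\sqrt\alpha,
\end{equation}
we have
\[
\|\hat\Theta-\Theta_*\|_F\le\frac{K\kappa H(\gamma\sigma+\sqrt\epsilon\,\rho)}{1-2\epsilon},\qquad
\|\check\Theta-\Theta_*\|_F\le\frac{K\kappa H(\gamma\sigma+\sqrt\epsilon\,\rho)+3\tau}{1-3\epsilon},
\]
where the second bound requires $\epsilon<1/3$.
\end{thm}

For example, suppose that $\Sigma\preceq\sigma^2I$, $\epsilon_0=1/4$ and $n\ge K\kappa^2(p\tr\Sigma/\sigma^2+t)$. Take $\epsilon=0.3$, $\gamma=2\gamma_0+\sqrt{\alpha_0}$ and $\tau=\sigma\sqrt{\alpha_0}$. In the adaptive case, \eqref{eq:tuning} holds with $H=1+K\kappa\gamma_0$. With a constant $K_\kappa$ that depends only on $\kappa$, we obtain
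\begin{equation}\label{eq:rates}
\err(\check m)\le K_\kappa\sqrt{\frac{p\tr\Sigma+t\sigma^2}{n}}+K_\kappa\,\sigma\times
\begin{cases}\gamma_0,&\text{oblivious mask},\\ \gamma_0+\gamma_0^2,&\text{adaptive mask}.\end{cases}
\end{equation}
The second term involves neither $p$ nor $q$. If a fraction $\omega$ of whole objects is contaminated, the indicator of the mask has $\Gamma=\sqrt\omega$, and \eqref{eq:rates} is the known optimal casewise rate.

If $\sigma$ and $\kappa$ are available, $\gamma$ can be selected by the method of Lepski (1990). In the oblivious case, run the algorithm with $\gamma^{(l)}=2^l\sqrt{\alpha_0}$ for $l=0,1,\ldots$ until $\gamma^{(l)}\ge\sqrt q$. This range suffices, since a cover at level $1/4$ has $\Gamma(C)\le\|C\|_n\le\sqrt q/2$. Let $\check\Theta_l$ be the output and $R_l$ its bound in Theorem~\ref{thm:upper}. Select the least $l$ such that $\|\check\Theta_l-\check\Theta_{l'}\|_F\le2R_{l'}$ for all $l'\ge l$. On the event of the theorem, the first index $l_*$ with $\gamma^{(l_*)}\ge\gamma_0+\sqrt{\alpha_0}$ passes this test. The selected fit therefore has error at most $3R_{l_*}$, and satisfies \eqref{eq:rates} with the smallest valid $\gamma_0$.

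\section{Optimality}

In this section $\U$ contains balls of every radius, as does any convex cone with nonempty interior. The lower bounds then use only responses, clean or contaminated, that lie in $\U$.

\subsection{Optimal bias for every law of the pattern}

Let $S_1,\ldots,S_n$ be independent draws from $\pi$, independent of the clean responses. Let $n\to\infty$ along designs satisfying (C1), with $p$, $q$ and $\kappa$ fixed. A sequence of estimators \emph{has bias bound $(b,k)$ under $\pi$} if
\[
P\big\{\err>b\sqrt{\Lambda_k(\Sigma)}+\zeta\big\}\to0
\]
for every $\zeta>0$, every $\Sigma$, all clean responses satisfying (C2) and all outlying values. The cases $k=1$ and $k=q$ are the usual casewise and cellwise guarantees.

\begin{thm}\label{thm:universal}
Let $\pi$ be any law on the subsets of $\{1,\ldots,q\}$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] If $b<b_k(\pi)$, no sequence of estimators has bias bound $(b,k)$, even if $\pi$ is known. If $b<b_1(\pi)$, then for every $n$ and $\sigma$, every estimator has $\err\ge b\sigma/2$ with probability at least $1/2$ in some model with $\Sigma=\sigma^2I$.
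\item[(b)] If $b_k(\pi)<b<1$, then $\hat m$ with $\epsilon=b^2/(1+b^2)$ and $\gamma=2\sqrt{k\epsilon}$ has bias bound $(K\kappa b/(1-b^2),k)$.
\item[(c)] If also $b^2<1/2$, the polynomial-time estimator $\check m$, with the same tuning and $\tau=1/n$, has bias bound $(K\kappa b/(1-2b^2),k)$.
\end{enumerate}
\end{thm}

Away from the breakdown level, $b_k(\pi)$ is therefore the optimal constant up to a factor that does not depend on $\pi$, $q$ or $k$. The estimator uses $\pi$ only through the two numbers $b$ and $k$.

The restriction $b<1$ cannot be removed. Casewise contamination at rate $1/2$ has $b_k(\pi)=1$, and makes the target unidentifiable even without noise. In the other direction, the Cauchy--Schwarz inequality gives $b_q(\pi)^2=\max_j\pi_j/(1-\pi_j)$, where $\pi_j=P(j\in S)$. So part (b) applies for all sufficiently large $k$ whenever every $\pi_j<1/2$. The least $k$ at which it applies is an effective rank of the contamination at level $\epsilon$.

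\subsection{Minimax rates for oblivious and adaptive masks}

\begin{thm}\label{thm:minimax}
Assume (C1). Let $\sigma,\gamma_0>0$, put $k=\lceil16\kappa^2\gamma_0^2\rceil$, and suppose that $n\gamma_0^2\ge16k^2$. Consider the models that satisfy (C2) with $\Sigma=\sigma^2I$ and whose mask has a $(1/4,\gamma_0)$-cover. For every estimator:
\begin{enumerate}
\item[(a)] if $q\ge k$, some model with an oblivious mask has $P(\err\ge\sigma\gamma_0/3)\ge3/8$;
\item[(b)] if $q\ge k^2$, some model with an adaptive mask has $P(\err\ge\sigma\gamma_0^2/4)\ge3/8$.
\end{enumerate}
\end{thm}

For $\U=\R^q$, Gaussian errors give the classical lower bound of order $\sigma\sqrt{pq/n}$. Let $q\ge k^2$ and $n\ge K\kappa^2pq$. Then either $n\gamma_0^2\ge16k^2$, or $k=1$ and $\gamma_0<4/\sqrt n$. Together with \eqref{eq:rates}, this shows that the minimax errors at a fixed high confidence level are, up to constants depending on $\kappa$,
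\[
\sigma\big(\sqrt{pq/n}+\gamma_0\big)\quad\text{(oblivious)},\qquad
\sigma\big(\sqrt{pq/n}+\gamma_0+\gamma_0^2\big)\quad\text{(adaptive)}.
\]
The square has a simple source. The same matrices may be explained by faulty rows or by faulty columns, and the two explanations can disagree at every intersection.

\section{Illustrative Models}

\subsection{Matrix and network responses with the Frobenius metric}

The components are the entries of the matrix. For symmetric matrices we keep the entries on and above the diagonal, and multiply the off-diagonal ones by $\sqrt2$. The set $\U$ may be the cone of positive semidefinite matrices or of matrices with nonnegative entries.

\begin{prp}\label{prp:matrix}
(a) Suppose that the components are partitioned into $r$ blocks, and that $S$ is a union of blocks, each included with probability at most $\omega<1$. Then $b_r(\pi)^2\le\omega/(1-\omega)$. If the blocks fail independently with probability $\omega$, then $b_k(\pi)^2=r\omega/\{k(1-\omega)\}$ for $k\le r$.

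(b) Let the responses be symmetric $r\times r$ matrices, in which a faulty node spoils its row and column. If object $i$ has $f_i$ faulty nodes, the indicator $C$ of the mask satisfies $\Gamma(C)^2\le3n^{-1}\sum_if_i^2$. If nodes fail independently with probability $\omega$, then $b_1(\pi)^2\ge\E f_1^2/2$.
\end{prp}

Take $\Sigma=\sigma^2I$ and independent failures with $\omega\le1/10$. By Theorems~\ref{thm:upper} and~\ref{thm:universal}, the minimax asymptotic bias is of order $\sigma\sqrt{r\omega}$ for blocks and $\sigma(\sqrt{r\omega}+r\omega)$ for nodes. Algorithm~\ref{alg} attains both, without knowing the partition or which entries share a node. With a bounded expected number of faulty nodes per network, its bias stays bounded as the network grows. The argument of Section~\ref{sec:penalty} gives a lower bound of order $\sigma r\sqrt\omega$ for columnwise methods, which is $\sigma\sqrt r$ when one node fails on average.

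\subsection{Distribution responses with the Wasserstein distance}

Record a quantile function at $q$ equally spaced levels and divide it by $\sqrt q$. Then $\U$ is the cone of nondecreasing vectors, and $d$ is the $L_2$-Wasserstein distance between distributions with $q$ atoms of equal mass. We allow faults on ranges of quantile levels, with arbitrary lengths and dependence.

\begin{prp}\label{prp:dist}
Suppose that each level lies in $S$ with probability at most $\omega\in(0,1/2)$, and that the expected number of maximal intervals of $S$ is at most $f$. Then $b_k(\pi)^2\le2\omega/(1-2\omega)$ for every $k\ge1+2f/\omega$.
\end{prp}

For $\omega\le\min(f,1/10)$, the bias of Algorithm~\ref{alg} is therefore at most of order $(f\|\Sigma\|)^{1/2}$, however fine the grid. When $q\ge f/\omega$, this order is optimal over such laws, as is seen by letting $\lfloor f/\omega\rfloor$ consecutive blocks of levels fail independently.

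\section{Concluding Remarks}

The cost of componentwise outliers is governed by a factorization norm of their pattern. The same norm gives the lower bound by duality and serves as the regularizer of an efficient estimator. Casewise and cellwise contamination are the two ends of this scale.

The results have limits. They concern Euclidean response metrics and uncontaminated covariates. The polynomial-time guarantee stops at $\epsilon=1/3$, whereas the statistical guarantee extends to $1/2$. Theorem~\ref{thm:universal} gives optimality among bounds of the form $b\sqrt{\Lambda_k(\Sigma)}$, and a smaller error may be possible for one known $\Sigma$ or for Gaussian noise. Finally, we have not optimized constants or run numerical experiments, and large problems will need a faster solver for the weight step.

\appendix
\begin{center}{\large\bf Appendix}\end{center}

\section{Proof of Proposition~\ref{prp:dual}}

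We work in the finite-dimensional space $L^2(\pi)$. Let $\mathcal V_j$ be the subspace of functions that vanish when $j\notin S$. Components with $\mathcal V_j=\{0\}$ may be given $v_j=0$ and ignored, and if none remains we take $h=0$. Let $\mathcal G$ be the compact convex set of self-adjoint operators with $0\preceq G\preceq I$, $G1=0$ and $\tr G\le k$. The matrix $\Cov\Delta$ and the operator $\sum_j(\Delta_j-\E\Delta_j)^{\otimes2}$ have the same nonzero eigenvalues. Ky Fan's maximum principle thus gives
\begin{equation}\label{eq:kyfan}
\Lambda_k(\Cov\Delta)=\max_{G\in\mathcal G}\sum_j\langle\Delta_j,G\Delta_j\rangle .
\end{equation}

Suppose that $h$ and the $v_j$ exist, and let $h_l$ be the coordinates of $h$. Then $G=b^{-2}\sum_lh_l^{\otimes2}$ lies in $\mathcal G$. Any displacement has $\E\Delta_j=\langle v_j,\E(h\Delta_j)\rangle$, so $(\E\Delta_j)^2\le b^2\langle\Delta_j,G\Delta_j\rangle$. Summing over $j$ gives \eqref{eq:bk}.

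Conversely, assume \eqref{eq:bk}. On the convex set of $f=(f_j)$ with $f_j\in\mathcal V_j$, $\E f_j>0$ and $\sum_j\E f_j=1$, define
\[
\varphi(G,f)=\sum_j\langle f_j,Gf_j\rangle/\E f_j .
\]
This function is continuous, linear in $G$ and convex in $f$. The displacement $\Delta_j=f_j/\sqrt{\E f_j}$ has $|\E\Delta|=1$, so $\max_G\varphi(G,f)\ge b^{-2}$ by \eqref{eq:kyfan}. Since $\mathcal G$ is compact, the minimax theorem (Sion, 1958) gives one $G\in\mathcal G$ with $\varphi(G,f)\ge b^{-2}$ for all $f$. Scaling all but one of the $f_j$ down to zero, and using homogeneity, we obtain
\[
|\E f_j|\le b\,\|G^{1/2}f_j\|_{L^2(\pi)}\qquad\text{for all }f_j\in\mathcal V_j .
\]
By the Riesz representation theorem, there is $v_j\in L^2(\pi)$ of norm at most one with $\E f_j=\langle bG^{1/2}v_j,f_j\rangle$ on $\mathcal V_j$. This says that $bG^{1/2}v_j=1$ when $j\in S$. Let $\phi_l$ be an orthonormal eigenbasis of $G$, with eigenvalues $g_l$. Put $h_l=b\sqrt{g_l}\,\phi_l$ and identify $v_j$ with its coordinates in this basis. Then $\langle h,v_j\rangle=bG^{1/2}v_j$, $\E h=0$ and $\Cov h=b^2\,\mathrm{diag}(g_l)$, as required. \qed

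\section{Proof of Theorem~\ref{thm:conv}}

\begin{lem}\label{lem:basic}
Let $C\in\C(\epsilon,\gamma)$ and $W=J-C$. For all $n\times q$ matrices $A,B,M$ and $p\times q$ matrices $V$,
\begin{align}
\|T(C\circ A)\|_F&\le\gamma\|A\|_Z,&\|T(C\circ B)\|_F&\le\sqrt\epsilon\,\|B\|_n,\label{eq:b1}\\
\|T(W\circ QM)\|_F&\le N(M),&N(W\circ ZV)&\le\eta^2\|V\|_F.\label{eq:b2}
\end{align}
Moreover, $[c_j^2]\preceq\epsilon I$ and $[w_j^2]\preceq3I$.
\end{lem}

\begin{proof}
The last claims follow from \eqref{eq:class} and $[w_j^2]=I-2[c_j]+[c_j^2]$. Take a factorization attaining $\Gamma(C)$. Let $V^{(l)}$ be $V$ with its $j$th column multiplied by $v_{jl}$, for every $j$. Then
\begin{equation}\label{eq:fact}
z_i^\top V(C\circ A)_i=\sum_lh_{il}\,z_i^\top V^{(l)}A_i,\qquad\sum_l\|V^{(l)}\|_F^2\le\|V\|_F^2 .
\end{equation}
Averaging over $i$ and applying the Cauchy--Schwarz inequality in $(i,l)$ gives
$\langle V,T(C\circ A)\rangle\le\gamma\|A\|_Z\|V\|_F$.

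Next, $\langle V,T(C\circ B)\rangle=n^{-1}\langle C\circ ZV,B\rangle$ and $\|C\circ ZV\|_n\le\sqrt\epsilon\|V\|_F$, which completes \eqref{eq:b1}. By \eqref{eq:var}, $\|Q(C\circ ZV)\|_n\le\eta\|V\|_F$, so the same identity gives $\|T(C\circ QB)\|_F\le\eta\|QB\|_n$. Since $TQ=0$,
\[
T(W\circ QM)=-T(C\circ QA)-T\{C\circ Q(M-A)\}
\]
for every $A$. This proves the first part of \eqref{eq:b2}. For the second, take $A=0$ in the definition of $N$ and use $QZ=0$.
\end{proof}

Fix any $\Theta$ and any $W\in\W$. Let $y,w,w^\circ,\theta,\theta^\circ,\theta^+$ be corresponding columns of $Y,W,W^\circ,\Theta,\Theta^\circ,\Phi(W)$. Put $r=y-Z\theta$, $r^\circ=y-Z\theta^\circ$ and $\delta=\theta^\circ-\theta$. We compute $T(w^\circ\circ w\circ r)$ in two ways. Since $T(w\circ r)=[w](\theta^+-\theta)$, it equals
\[
T\{w^\circ\circ Q(w\circ r)\}+[w^\circ][w](\theta^+-\theta).
\]
Since $r=r^\circ+Z\delta$ and $T(w^\circ\circ r^\circ)=0$, it also equals
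\[
T\{w\circ Q(w^\circ\circ r^\circ)\}+T\{w^\circ\circ Q(w\circ Z\delta)\}+[w^\circ][w]\delta .
\]
Hence
\[
[w^\circ][w](\theta^+-\theta^\circ)=T\{w\circ Q(w^\circ\circ r^\circ)\}+T\{w^\circ\circ Q(w\circ Z\delta)\}-T\{w^\circ\circ Q(w\circ r)\}.
\]
The singular values of $[w^\circ][w]$ are at least $(1-\epsilon)^2$. Collecting the columns and using \eqref{eq:b2}, we get
\begin{equation}\label{eq:key}
(1-\epsilon)^2\|\Phi(W)-\Theta^\circ\|_F\le\Lt(W^\circ)+\eta^2\|\Theta-\Theta^\circ\|_F+L(\Theta,W).
\end{equation}

For $(\Theta,W)=(\hat\Theta,\hat W)$ the last term is at most $\Lt(W^\circ)$. Since $(1-\epsilon)^2-\eta^2=(1-\epsilon)(1-2\epsilon)$, the first claim follows.

For $(\Theta,W)=(\Theta^{(s)},W^{(s+1)})$, the last term is at most
\[
L(\Theta^{(s)},W^\circ)+\tau\le\Lt(W^\circ)+\eta^2\|\Theta^{(s)}-\Theta^\circ\|_F+\tau,
\]
again by \eqref{eq:b2}. Therefore
\[
\|\Theta^{(s+1)}-\Theta^\circ\|_F\le\frac{2\epsilon}{1-\epsilon}\|\Theta^{(s)}-\Theta^\circ\|_F+\frac{2\Lt(W^\circ)+\tau}{(1-\epsilon)^2},
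\]
and iteration gives the second claim. Finally, $\|TY\|_F\le\|Y\|_n$ and $\|\Theta^\circ\|_F\le2\sqrt3\|Y\|_n$. The stopping rule thus makes the geometric term at most $\tau$, which gives the last claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We construct a cover whose weighted residuals are small, and apply Theorem~\ref{thm:conv}. Heavy tails require the removal of a few more rows.

\subsection{Two lemmas on removing rows}

\begin{lem}\label{lem:rows}
Assume (C1) and \eqref{eq:tuning}. Let $C\in\C(\epsilon_0,\gamma_0)$, and let $C^\circ$ be obtained by filling the rows in a set $D$ with ones, where $|D|\le\alpha n$. Then $C^\circ\in\C(\epsilon,\gamma)$.
\end{lem}

\begin{proof}
Setting rows to zero does not increase $\Gamma$, and the indicator of the rows in $D$ has norm at most $\sqrt\alpha$. So $\Gamma(C^\circ)\le\gamma$. Put $\ell=\kappa\sqrt\alpha\le1$. By (C1) and the Cauchy--Schwarz inequality, $[1_D]\preceq\ell I$. For corresponding columns $c$ and $c^\circ$,
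\[
\|[c^\circ]-[c]\|\le\|[1_D]\|+\|[1_D\circ c]\|\le\ell+\sqrt{\ell\epsilon_0}\le\epsilon-\epsilon_0 .
\]
For a unit vector $\delta$, the vector $c^\circ\circ Z\delta-Z[c]\delta$ equals $Q(c\circ Z\delta)$ outside $D$ and $Z(I-[c])\delta$ on $D$. Hence
\[
\|Q(c^\circ\circ Z\delta)\|_n^2\le\epsilon_0(1-\epsilon_0)+9\ell/4\le\epsilon(1-\epsilon),
\]
because $\epsilon(1-\epsilon)-\epsilon_0(1-\epsilon_0)\ge(\epsilon-\epsilon_0)^2\ge4\ell$.
\end{proof}

The next lemma is a stability statement of the kind proved for identically distributed vectors by Diakonikolas, Kane and Pensia (2020) and Oliveira et al.\ (2026). We need it for unequal laws. The proof uses the barrier method (Batson, Spielman and Srivastava, 2012; Srivastava and Vershynin, 2013), truncation as in Lugosi and Mendelson (2021), and two published inequalities for independent $\xi_1,\ldots,\xi_n$.
\begin{itemize}
\item Talagrand (1995, Theorem 3.1.1). Let $\mathcal A$ be a set of samples with probability at least $1/2$, and let $k$ be an integer. With probability at least $1-4\cdot2^{-k}$, there are $x,x'\in\mathcal A$ such that $\xi_i\in\{x_i,x_i'\}$ for all but at most $k$ indices.
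\item Klein and Rio (2005, Theorem 1.1). Let $R$ be a countable supremum of sums $\sum_if_i(\xi_i)$ of centered terms bounded by $B$ in absolute value, each sum having variance at most $v$. Then $R\le2\E R+\sqrt{2vt}+4Bt$ with probability at least $1-e^{-t}$.
\end{itemize}

\begin{lem}\label{lem:trim}
Let $\xi_i$ be independent vectors with $n^{-1}\sum_i\E\xi_i\xi_i^\top\preceq s^2I$ and $n^{-1}\sum_i\E|\xi_i|^2\le\nu s^2$. Let $t\ge1$ and $\alpha\ge(\nu+t)/n$. With probability at least $1-2e^{-t}$, there is a set $D_0$ with $|D_0|\le8(\nu+t)$ such that every $D\supset D_0$ with $|D|\le\alpha n$ satisfies
\[
\frac1n\sum_{i\notin D}\xi_i\xi_i^\top\preceq6s^2I,\qquad
\Big|\frac1n\sum_{i\notin D}\xi_i-\frac1n\sum_{i=1}^n\E\xi_i\Big|\le22s\sqrt\alpha .
\]
\end{lem}

\begin{proof}
We may take $s=1$. Put $\Sigma_i=\E\xi_i\xi_i^\top$ and $G_0=nI$. At step $i$, let $\bar G_i=G_{i-1}+2\Sigma_i$. If $\xi_i^\top\bar G_i^{-1}\xi_i\le1/2$, keep $i$ and set $G_i=\bar G_i-\xi_i\xi_i^\top$. Otherwise discard $i$ and set $G_i=\bar G_i$. Every $G_i$ is positive definite, so the sum of $\xi_i\xi_i^\top$ over the kept indices is at most $3nI$. By the Sherman--Morrison formula,
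\[
\E(G_i^{-1}\mid\xi_1,\ldots,\xi_{i-1})\preceq\bar G_i^{-1}+2\bar G_i^{-1}\Sigma_i\bar G_i^{-1}
=2\bar G_i^{-1}-\bar G_i^{-1}G_{i-1}\bar G_i^{-1}\preceq G_{i-1}^{-1}.
\]
The last step is the expansion of $(G_{i-1}^{-1}-\bar G_i^{-1})G_{i-1}(G_{i-1}^{-1}-\bar G_i^{-1})\succeq0$. Thus $\E\bar G_i^{-1}\preceq\E G_{i-1}^{-1}\preceq I/n$, and index $i$ is discarded with probability at most $2\tr\Sigma_i/n$. The expected number of discarded indices is at most $2\nu$.

Let $\mathcal A$ be the closed set of samples in which removing at most $4\nu$ indices leaves a sum of outer products at most $3nI$. By Markov's inequality, it has probability at least $1/2$. Apply Talagrand's inequality with $k=\lceil2t+2\rceil$, which fails with probability at most $e^{-t}$. Let $D_0$ consist of the exceptional indices and those removed from $x$ or $x'$. This proves the first bound.

Let $\psi$ clip a real number to $[-\alpha^{-1/2},\alpha^{-1/2}]$, and let
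\[
R=\sup_{|v|=1}\sum_{i=1}^n\{\psi(v^\top\xi_i)-\E\psi(v^\top\xi_i)\}.
\]
By continuity, the supremum may be taken over a countable set. Symmetrization and contraction give $\E R\le2\sqrt{n\nu}$. The Klein--Rio inequality, with variance bound $n$ and $B=2\alpha^{-1/2}$, gives $R/n\le14\sqrt\alpha$ with probability at least $1-e^{-t}$. Now use $|x-\psi(x)|\le\sqrt\alpha\,x^2$. Omitting the clipped terms in $D$ changes the average by at most $\sqrt\alpha$. Removing $\psi$ from the other terms changes it by at most $6\sqrt\alpha$, and removing $\psi$ from the expectations by at most $\sqrt\alpha$.
\end{proof}

\subsection{Construction of the oracle weights}

Write $e_i=e_i'+e_i''$, where $e_i''$ is the projection of $e_i$ on the eigenvectors of $\Sigma$ with eigenvalue above $\sigma^2$. Split $\Sigma=\Sigma'+\Sigma''$ in the same way. Then
\[
\E e_i'e_i'^\top\preceq\Sigma'\preceq\sigma^2I,\qquad\E e_i''e_i''^\top\preceq\Sigma'',\qquad\tr\Sigma''=\rho^2 .
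\]
Let $E,E',E''$ be the matrices with these rows. By the definition of $\Theta_*$, we have $T(\E E)=0$. We may assume that some $(\epsilon,\gamma)$ satisfies \eqref{eq:tuning}. Any such pair has $\sqrt\alpha\le\min(\gamma,\sqrt\epsilon)$.

We claim that, with probability at least $1-e^{-t}$, there is a matrix $W^\circ$ that vanishes on the mask and, for all such pairs, lies in $\W$ and satisfies
\begin{equation}\label{eq:oracle}
\|W^\circ\circ E'\|_Z\le KH\sigma,\quad\|W^\circ\circ E''\|_n\le KH\rho,\quad\|T(W^\circ\circ E)\|_F\le K(\gamma\sigma+\sqrt\epsilon\,\rho).
\end{equation}

\emph{Oblivious mask.} Condition on the mask, fix an $(\epsilon_0,\gamma_0)$-cover $C$, and put $W=J-C$. Let $F=W\circ E$, and define $F'$ and $F''$ likewise. Since $W$ is nonrandom, a matrix $V$ with columns $V_j$ satisfies
\[
\frac1n\sum_i\E(z_i^\top VF_i')^2\le\sigma^2\sum_jV_j^\top[w_j^2]V_j\le3\sigma^2\|V\|_F^2 .
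\]
The same holds for $F$ with $\sigma^2+\rho^2$ in place of $\sigma^2$. Also,
\[
\frac1n\sum_i\E|z_i\otimes F_i|^2\le\sum_j\Sigma_{jj}\tr[w_j^2]\le3p\tr\Sigma,
\]
and likewise for $F'$. Finally, $\E\|F''\|_n^2\le3\rho^2$, because $n^{-1}\sum_iW_{ij}^2$ is the first diagonal entry of $[w_j^2]$.

Apply Lemma~\ref{lem:trim}, with $3t$ and $\alpha_0$, to three sequences: $z_i\otimes F_i'$ and $z_i\otimes F_i$ with $\nu=p\tr\Sigma/\sigma^2$, and the scalars $|F_i''|$ with $\nu=1$. The total failure probability is at most $6e^{-3t}\le e^{-t}$. The union $D$ of the three exceptional sets has at most $\alpha_0n$ elements. Let $W^\circ$ be $W$ with the rows in $D$ set to zero. It lies in $\W$ by Lemma~\ref{lem:rows}. It satisfies the first two bounds in \eqref{eq:oracle}, and
\begin{equation}\label{eq:mean}
\|T(W^\circ\circ E)-T(W\circ\E E)\|_F\le K(\sigma+\rho)\sqrt{\alpha_0}.
\end{equation}
Jensen's inequality gives $\|\E E'\|_Z\le\sigma$ and $\|\E E''\|_n\le\rho$. By \eqref{eq:b1}, the matrix $T(W\circ\E E)=-T(C\circ\E E)$ has norm at most $\gamma_0\sigma+\sqrt{\epsilon_0}\rho$. This proves \eqref{eq:oracle}.

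\emph{Adaptive mask.} Run the preceding argument with $W=J$. On an event that does not involve the mask, it gives a set $D_1$ of at most $\alpha_0n$ rows. If a tilde denotes setting these rows to zero, then
\[
\|\widetilde E'\|_Z\le K\sigma,\qquad\|\widetilde E''\|_n\le K\rho,\qquad\|T\widetilde E\|_F\le K(\sigma+\rho)\sqrt{\alpha_0}.
\]
Take an $(\epsilon_0,\gamma_0)$-cover $C$ and a factorization attaining $\Gamma(C)$. The set $D_2=\{i:|h_i|>H\}$ has at most $n\gamma_0^2/H^2$ elements. Let $C^\circ$ be $C$ with the rows in $D_1\cup D_2$ filled with ones. By Lemma~\ref{lem:rows}, $W^\circ=J-C^\circ$ lies in $\W$. For $i\notin D_2$ we have $|C_{ij}|\le H$, and \eqref{eq:fact} gives
\[
\{z_i^\top V(C\circ A)_i\}^2\le H^2\sum_l(z_i^\top V^{(l)}A_i)^2 .
\]
Hence $\|W^\circ\circ E'\|_Z\le(1+H)\|\widetilde E'\|_Z$ and $\|W^\circ\circ E''\|_n\le(1+H)\|\widetilde E''\|_n$. The third bound in \eqref{eq:oracle} follows from \eqref{eq:b1} and $T(W^\circ\circ E)=T\widetilde E-T(C^\circ\circ\widetilde E)$.

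\subsection{Completion of the proof}

We first check that $\|QA\|_Z\le(1+\kappa)\|A\|_Z$. By (C1), the numbers $(z_i^\top u)(z_i^\top v)$ have root mean square at most $\kappa$ for unit vectors $u,v$. The singular values of $V(TA)^\top$ sum to at most $\|V\|_F\|TA\|_F$. Expanding $z_i^\top V(TA)^\top z_i$ in singular vectors therefore gives $\|ZTA\|_Z\le\kappa\|TA\|_F\le\kappa\|A\|_Z$, as needed.

Since $W^\circ$ vanishes on the mask, $W^\circ\circ Y=W^\circ\circ(Z\Theta_*+E)$. So $\Theta^\circ=\Phi(W^\circ)$ satisfies $\|\Theta^\circ-\Theta_*\|_F\le2\|T(W^\circ\circ E)\|_F$. By \eqref{eq:b2} and the definition of $N$,
\[
\Lt(W^\circ)\le\gamma(1+\kappa)\|W^\circ\circ E'\|_Z+\sqrt\epsilon\,\|W^\circ\circ E''\|_n+\eta^2\|\Theta^\circ-\Theta_*\|_F .
\]
By \eqref{eq:oracle}, both $\Lt(W^\circ)$ and $\|\Theta^\circ-\Theta_*\|_F$ are at most $K\kappa H(\gamma\sigma+\sqrt\epsilon\rho)$. Theorem~\ref{thm:conv} completes the proof. \qed

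\section{Proof of Theorem~\ref{thm:universal}}

(a) Choose a displacement with $|\E\Delta|>b\{\Lambda_k(\Cov\Delta)\}^{1/2}$. It takes finitely many values, so there is $u_0\in\U$ with $u_0+\Delta\in\U$ almost surely. In the first model, $Y_i^0=u_0$ and $Y_i=u_0+\Delta(S_i)$. Here $m\equiv u_0$ and $\Sigma=0$. In the second, $Y_i=Y_i^0=u_0+\Delta(S_i')$, where the $S_i'$ are independent copies of the patterns. Here $m\equiv u_0+\E\Delta$ and $\Sigma=\Cov\Delta$.

The observations have the same law in both models. A bias bound $(b,k)$ would place the estimator, with probability tending to one, within $\zeta$ of the first target and within $b\{\Lambda_k(\Cov\Delta)\}^{1/2}+\zeta$ of the second. This is impossible for small $\zeta$. For $k=1$, rescale $\Delta$ so that $\Cov\Delta\preceq\sigma^2I$ and $|\E\Delta|\ge b\sigma$. Any estimate is then at distance at least $b\sigma/2$ from one of the two targets, which proves the second assertion.

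(b), (c) Choose $b'\in(b_k(\pi),b)$, put $\epsilon'=b'^2/(1+b'^2)$, and fix $\epsilon_0\in(\epsilon',\epsilon)$. Take $h$ and $v_j$ from Proposition~\ref{prp:dual} with $b'$, and set
\[
C_{ij}=\epsilon'+(1-\epsilon')\langle h(S_i),v_j\rangle .
\]
This matrix equals one on the mask. Its rows are independent, identically distributed and bounded. Each entry has mean $\epsilon'$ and variance at most $\epsilon'(1-\epsilon')$. By (C1) and Chebyshev's inequality, $[c_j]\to\epsilon'I$ and $[c_j^2]\to(\E C_{1j}^2)I$ in probability. Also,
\[
\Gamma(C)\le\epsilon'+(1-\epsilon')\Big\{\frac1n\sum_i|h(S_i)|^2\Big\}^{1/2}\le2\sqrt{k\epsilon'}+o_P(1).
\]
So $C$ is an $(\epsilon_0,2\sqrt{k\epsilon_0})$-cover with probability tending to one.

Apply Theorem~\ref{thm:upper} conditionally on the mask, with $t=\sqrt n$ and $\sigma^2=\Lambda_k(\Sigma)/k$. If $\Sigma=0$, use an arbitrarily small $\sigma$ instead. Then $\alpha\to0$, so \eqref{eq:tuning} eventually holds. Fewer than $k$ eigenvalues exceed $\sigma^2$, so $\rho^2\le\Lambda_k(\Sigma)$ and
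\[
\gamma\sigma+\sqrt\epsilon\,\rho\le3\sqrt{\epsilon\Lambda_k(\Sigma)}\le3b\sqrt{\Lambda_k(\Sigma)} .
\]
It remains to note that $1-2\epsilon=(1-b^2)/(1+b^2)$ and $1-3\epsilon=(1-2b^2)/(1+b^2)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

Put $\omega=\gamma_0^2/(2k)\le1/(32\kappa^2)$. For each object, draw independent Bernoulli$(\omega)$ variables $a_1,\ldots,a_k,a_1',\ldots,a_k'$. Let $\Omega$ be the event that each of the $2k$ sample frequencies is at most $2\omega$. Chebyshev's inequality gives $P(\Omega)\ge1-2k/(n\omega)\ge3/4$.

Consider a mask made of $k$ disjoint blocks of components, where block $l$ is faulty when $a_l=1$. On $\Omega$, its indicator $C$ has $\Gamma(C)^2\le2k\omega=\gamma_0^2$ and, by (C1), $[c_j]\preceq\kappa\sqrt{2\omega}\,I\preceq I/4$. It is therefore a $(1/4,\gamma_0)$-cover. The same holds with $a'$ in place of $a$.

In each part we define a random vector $\Delta$, with unused components equal to zero, and two models. Their clean responses are $u_0$ and $u_0+\Delta$, where $u_0$ is chosen so that all the finitely many vectors below lie in $\U$. Off $\Omega$, both masks are empty. On $\Omega$, the observations will coincide, so one of the two errors is at least $|\E\Delta|/2$. In one of the models this happens with probability at least $3/8$.

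(a) Let $\Delta_l=\sigma a_l/\sqrt\omega$. Then $\Cov\Delta\preceq\sigma^2I$ and $|\E\Delta|=\sigma\gamma_0/\sqrt2$. On $\Omega$, contaminate the first model to $u_0+\Delta$, and leave the second unchanged. Both masks are oblivious, since in the first model the clean responses are constant and in the second the mask is empty.

(b) Index $k^2$ components by pairs $(l,l')$, and let
\[
\Delta_{ll'}=\sigma\{\omega^2-(a_l-\omega)(a'_{l'}-\omega)\}/\omega .
\]
These variables are uncorrelated, with mean $\sigma\omega$ and variance at most $\sigma^2$. Hence $|\E\Delta|=\sigma k\omega=\sigma\gamma_0^2/2$. On $\Omega$, let both models show the response $u_0+(a_l\Delta_{ll'})_{l,l'}$. It differs from $u_0$ only in rows with $a_l=1$. Since $\Delta_{ll'}=0$ when $a_l=a'_{l'}=0$, it differs from $u_0+\Delta$ only in columns with $a'_{l'}=1$. Both masks thus have the block form above. \qed

\section{Proofs for the Matrix and Distribution Response Models}

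\subsection{Proof of Proposition~\ref{prp:matrix}}

(a) Put $\beta=\omega/(1-\omega)$. Let $s_a$ indicate the failure of block $a$, with $\omega_a=\E s_a$. The function $c_a=(s_a-\omega_a)/(1-\omega_a)$ is centered, has variance at most $\beta$, and equals one when the block fails. Let the coordinates of $h$ be $\sqrt\beta$ times an orthonormal basis of the span of the $c_a$. Then $c_a=\langle h,v_a\rangle$ with $|v_a|\le1$, and Proposition~\ref{prp:dual} gives $b_r^2\le\beta$. As $\Lambda_r\le(r/k)\Lambda_k$, it follows that $b_k^2\le r\beta/k$ for $k\le r$. Under independence, the displacement that puts $s_a$ on one component of each block has $|\E\Delta|^2=r\omega^2$ and $\Lambda_k(\Cov\Delta)=k\omega(1-\omega)$. This gives equality.

(b) Let $s_a$ indicate the failure of node $a$. The indicator of the pattern is $s_a$ at entry $(a,a)$ and $s_a+s_{a'}-s_as_{a'}$ at entry $(a,a')$ with $a<a'$. Let $h_i$ list all the $s_a$ and $s_as_{a'}$ of object $i$, multiplied by $\sqrt3$. Each entry is then $\langle h_i,v_j\rangle$ with $|v_j|\le1$, and $|h_i|^2=3f_i(f_i+1)/2\le3f_i^2$.

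Under independence, take $\Delta_{aa}=s_a/\sqrt\omega$ and $\Delta_{aa'}=\{\omega^2-(s_a-\omega)(s_{a'}-\omega)\}/\omega$. This is a displacement with uncorrelated components of variance at most one, and
\[
|\E\Delta|^2=r\omega+r(r-1)\omega^2/2\ge\E f_1^2/2 .
\]
Hence $b_1^2\ge\E f_1^2/2$. \qed

\subsection{Proof of Proposition~\ref{prp:dist}}

Give the gap between levels $j$ and $j+1$ a mass equal to the probability that exactly one of them lies in $S$. The total mass is at most $2f$. Form blocks of levels from left to right, extending each block as long as its interior gaps have total mass at most $\omega$. For each block but the last, the interior gaps and the following gap have total mass above $\omega$. There are thus at most $1+2f/\omega$ blocks.

A block meets $S$ only if its first level lies in $S$ or membership changes inside it. This has probability at most $2\omega$. Now use the construction of $h$ in the proof of Proposition~\ref{prp:matrix}(a), with $s_a$ indicating that block $a$ meets $S$ and with $2\omega$ in place of $\omega$. \qed

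\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alqallaf, F., S. Van Aelst, V. J. Yohai, and R. H. Zamar (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.

Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

Canonne, C., S. B. Hopkins, J. Li, A. Liu, and S. Narayanan (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. \emph{Proc. FOCS}.

Centofanti, F., M. Hubert, and P. J. Rousseeuw (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

Cheng, Y., I. Diakonikolas, and R. Ge (2019). High-dimensional robust mean estimation in nearly-linear time. \emph{Proc. SODA}.

Dalalyan, A. S. and A. Minasyan (2022). All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.} 50, 1193--1219.

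Diakonikolas, I., G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. \emph{Proc. FOCS}.

Diakonikolas, I., D. M. Kane, and A. Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{Proc. NeurIPS}.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Edmonds, A., A. Nikolov, and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. \emph{Proc. STOC}.

Hirari, M., F. Centofanti, M. Hubert, and S. Van Aelst (2026). Casewise and cellwise robust tensor-on-tensor regression. arXiv:2603.25911.

Hu, L. and O. Reingold (2021). Robust mean estimation on highly incomplete data with arbitrary outliers. \emph{Proc. AISTATS}. arXiv:2008.08071.

Hubert, M., J. Raymaekers, and P. J. Rousseeuw (2026). Cellwise outliers. arXiv:2604.14182.

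Im, C. J. and D. Kurisu (2026). Robust local Fr\'echet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.

Kurnaz, F. S. (2026). Guarded readmission weighting for robust single-index Fr\'echet regression. arXiv:2611.34349.

Lai, K. A., A. B. Rao, and S. Vempala (2016). Agnostic estimation of mean and covariance. \emph{Proc. FOCS}.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Li, H., S. Sugasawa, and S. Katayama (2025). Robust global Fr\'echet regression via weight regularization. arXiv:2511.03694.

Liu, Z., J. Park, T. Rekatsinas, and C. Tzamos (2021). On robust mean estimation under coordinate-level corruption. \emph{Proc. ICML}. arXiv:2002.04137.

Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.

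Oliveira, R. I., Z. F. Rico, and P. Thompson (2026). The optimization landscape of robust high-dimensional mean estimation: Stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.

Petersen, A. and H.-G. M\"uller (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.

Zhu, B., J. Jiao, and J. Steinhardt (2022). Robust estimation via generalized quasi-gradients. \emph{Inf. Inference} 11, 581--636.

\endgroup
\end{document}
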